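# Kernel regression estimation for functional stationary ergodic data with smooth conditional densities: Strong Gaussian approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laib and Louani proved that the Nadaraya–Watson estimate is asymptotically normal at one point for stationary ergodic data with a functional regressor and martingale difference errors. We couple its studentized stochastic part, at a growing number of points, with a Gaussian vector in the maximum norm. The rate in probability is explicit and does not involve the speed of convergence in the ergodic theorem. The main hypothesis is that the conditional density of the regressor given the past is a square integrable element of a Hilbert space embedded in the bounded functions. For disjoint balls with local sample sizes at least $N\gg\log^4n$, errors with exponential moments and a Hölder bias bound of order $N^{-1/2}$, the rate is $N^{-1/2}\log^2n$. Up to the logarithm, this is optimal even for independent data. Overlapping balls are also treated, as is a continuum of points when small ball probabilities are polynomial. In dimension $q$ the hypothesis allows any Sobolev smoothness above $q/2$, and the result fails below $q/2$.

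*AMS subject classifications:* 62G08, 60F17, 60G42.

*Keywords:* Ergodic processes; Functional data; Martingale difference; Regression estimation; Strong approximation.

## 1. Introduction

Kernel regression on a functional variable is surveyed in [13]. Its asymptotic normality at a fixed point is known for independent data [12] and under mixing conditions [21,22]. Laib and Louani [19] replaced mixing by ergodicity, together with martingale difference errors and an expansion of the conditional small ball probabilities. Krebs [17] studied the bootstrap in that framework.

To fix the problem, let $(X_i,Y_i)_{i\in\mathbb Z}$ be stationary and ergodic, with $Y_i$ real and $X_i$ in a semi-metric space $(\mathcal E,d)$. Write $r(x)=\mathbb E(Y_1\mid X_1=x)$ and $K_x(y)=K(d(x,y)/h)$. The Nadaraya–Watson estimate, its noiseless version and its standard error are

$$
\hat r(x)=\frac{\sum_iK_x(X_i)Y_i}{\sum_iK_x(X_i)},\quad
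\bar r(x)=\frac{\sum_iK_x(X_i)r(X_i)}{\sum_iK_x(X_i)},\quad
\hat s(x)=\frac{\{\sum_iK_x^2(X_i)(Y_i-\hat r(x))^2\}^{1/2}}{\sum_iK_x(X_i)},
$$

where $1\le i\le n$. We study

$$
T(x,h)=\{\hat r(x)-\bar r(x)\}/\hat s(x),\tag{1.1}
$$

which is set to zero when undefined.

The joint behavior of (1.1) at many points has been studied under quantitative dependence conditions. Zhao and Wu [26] and Liu and Wu [20] found the law of the maximal deviation for a real regressor, under bounds on dependence coefficients. Cattaneo, Masini and Underwood [6] coupled the whole local polynomial process with a Gaussian process under mixing; see [7] for higher order couplings. The high-dimensional martingale bounds of [2,6,11,23] require control of the distance from the quadratic variation to a matrix known at time zero. Under ergodicity this distance may vanish arbitrarily slowly [18], so those bounds give no rate.

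We show that the studentized estimate needs no such control when the conditional densities are smooth. Theorem 1 couples the whole vector $(T(x_j,h_j))_{j\le p}$ with a Gaussian vector. For disjoint balls, light tails and small bias, the rate is, up to logarithms, the best possible for independent data. The case $p=1$ gives back the limit theorem of [19] in studentized form. Theorem 2 treats a continuum of points under polynomial small ball probabilities. Two propositions address the sharpness of the rate and of the smoothness hypothesis.

The central tool is Lemma 1, a dimension-free total variation analogue of Anscombe's theorem [1]. Its square summability condition is reminiscent of the one in [10] for elliptic measures. We combine it with a telescoping identity for predicting averages, familiar from [9]. Smoothing by the remaining Gaussian variance goes back at least to [4]. The step-by-step transport and the Hermite expansions adapt ideas of [25,5]; see also [11].

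## 2. Main results

### 2.1. Notations and hypotheses

Let $(X_i,Y_i)=(X_0,Y_0)\circ\vartheta^i$, where $\vartheta$ is an invertible ergodic measure preserving map. The data are adapted to a filtration $\mathcal F_i=\vartheta^{-i}\mathcal F_0$. Put $\mathcal G_{i-1}=\mathcal F_{i-1}\vee\sigma(X_i)$ and $\varepsilon_i=Y_i-r(X_i)$. Denote by $\mu$ the law of $X_1$ on the Borel sets of $(\mathcal E,d)$ and by $B(x,u)$ the closed ball. Fix a Borel set $S$. The letters $c,C$ stand for positive constants not depending on $n$.

**(A1)** $K$ is measurable and $0\le K\le\mathbb 1_{[0,1]}$.

**(A2)** $H$ is a separable Hilbert space of Borel functions on $S$ with $\sup_S|v|\le\|v\|$. The $f_i=f_1\circ\vartheta^{i-1}$ are nonnegative $\mathcal F_{i-1}$-measurable elements of $H$, with $\mathbb E\|f_1\|^2<\infty$ and $\mathbb Ef_1=\mathbf 1$, the constant function.

**(A3)** On $\{X_i\in S\}$ we have $\mathbb E(\varepsilon_i\mid\mathcal G_{i-1})=0$, $\mathbb E(\varepsilon_i^2\mid\mathcal G_{i-1})=W_2(X_i)$ and $\mathbb E(\varepsilon_i^4\mid\mathcal G_{i-1})\le C$, where $W_2$ is Borel and $c\le W_2\le C$.

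**(A4)** $|r(y)-r(z)|\le Cd(y,z)^\beta$ on $S$, for some $\beta>0$.

The function $f_i$ plays the part of a conditional density. For bounded $v$ vanishing off $S$, define the remainder

$$
g_i(v)=\mathbb E(v(X_i)\mid\mathcal F_{i-1})-\int vf_i\,d\mu .
$$

We call (A2) *exact* when $g_i=0$.

For each $n$, take $p$ nonrandom balls $B_j=B(x_j,h_j)\subset S$ and set

$$
K_j=K(d(x_j,\cdot)/h_j),\qquad N_j=n\int K_j^2W_2\,d\mu>0,\qquad\psi_j=(nW_2/N_j)^{1/2}K_j,
$$

$$
N=\min_jN_j,\qquad h=\max_jh_j,\qquad L=\log(8p),\qquad\nu=n\mu\Big(\bigcup_jB_j\Big).
$$

Let $D$ be the largest number of these balls with a common point. Let $\lambda\ge0$ be the least eigenvalue of the correlation matrix $R=(\int\psi_j\psi_l\,d\mu)_{j,l}$. For disjoint balls, $D=\lambda=1$. Choose $b=b_n\ge1$ such that

$$
\mathbb E(\varepsilon_i^2\mathbb 1\{|\varepsilon_i|>b\}\mid\mathcal G_{i-1})\le b^2/\nu\quad\text{on }\{X_i\in S\}.\tag{2.1}
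$$

One may take $b=C\nu^{1/t}$ if the conditional moments of order $t\ge4$ are bounded. One may take $b=C\log n$ if

$$
\mathbb E(e^{c|\varepsilon_i|}\mid\mathcal G_{i-1})\le C\quad\text{on }\{X_i\in S\}.\tag{2.2}
$$

Finally, put

$$
\gamma_n=\mathbb E\max_j\Big(\sum_lg_1(\psi_j\psi_l)^2\Big)^{1/2},\qquad
\omega(u)=\sup_{\|v\|\le1}\ \sup_{y,z\in S,\ d(y,z)\le u}|v(y)-v(z)|.
$$

Set $\omega_n=0$ if the balls are disjoint and $\omega_n=\omega(2h)$ otherwise.

*Discussion of the hypotheses.* Condition (A2) restricts the conditional density as a function of the space variable. It imposes no decay of dependence in time. The remainder is included so that the expansion used in [19] is covered, and it vanishes in both examples below. As in [19], $X_i$ must remain random given the past responses, so the pure autoregression $Y_i=X_{i+1}$ is not covered.

**Example 1.** In $\mathbb R^q$, let $X_i=m_i+e_i$, where $m_i$ is stationary and $\mathcal F_{i-1}$-measurable and $e_i$ is independent of $\mathcal F_{i-1}$. Suppose that $e_i$ has a positive density $\varphi$ with bounded continuous derivatives up to an integer order $s>q/2$. On a closed ball $S$, the functions $f_i(y)=\varphi(y-m_i)/\mathbb E\varphi(y-m_1)$ are bounded in the Sobolev space $H^s(S)$. By the Sobolev embedding, (A2) is exact after rescaling the norm, and $\omega(u)=O(u^c)$. Linear processes with arbitrarily long memory are included. The same argument applies to curves when $d$ is built on $q$ coordinates.

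**Example 2.** Let $\mathcal E$ be a separable Hilbert space with its full norm, and let $S=B(0,a)$. Let $X_i=Q\ell_i+e_i$, where $e_i\sim\mathcal N(0,Q)$ is independent of $\mathcal F_{i-1}$. Suppose that $\ell_i$ is stationary and $\mathcal F_{i-1}$-measurable, and that its norm has all exponential moments. By the Cameron–Martin formula, the conditional density of $X_i$ with respect to $\mathcal N(0,Q)$ is

$$
\varphi_i(y)=\exp\{\langle\ell_i,y\rangle-\langle Q\ell_i,\ell_i\rangle/2\}.
$$

Let $H_0$ consist of the series $\sum_{m\ge0}\langle c_m,(y/2a)^{\otimes m}\rangle$, with symmetric tensors $c_m$ and squared norm $\sum\|c_m\|^2<\infty$. Its unit ball is uniformly bounded and uniformly Lipschitz on $S$, and $\|\varphi_i\|_{H_0}\le e^{2a\|\ell_i\|}$. By Jensen's inequality, $\bar\varphi=\mathbb E\varphi_1$ is bounded below on $S$. Hence (A2) is exact with $H=\{v/\bar\varphi:v\in H_0\}$, suitably normed, and $f_i=\varphi_i/\bar\varphi$. Here $\omega(u)=O(u)$.

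### 2.2. Strong approximation

Write $T_j=T(x_j,h_j)$ and, with $1/0=\infty$,

$$
\varrho_n=\min\left\{\Big(\frac{D^2L^4}{N}\Big)^{1/6},\ \frac{DL\log N}{\lambda\sqrt N}\right\}+bL\sqrt{\frac DN}+\sqrt{\gamma_nL}.
$$

A white noise on $L^2(\mu)$ is a centered Gaussian process whose covariance is the inner product.

**Theorem 1.** *Assume (A1)–(A4), $h\to0$ and $\varrho_n\to0$. On an extension of the probability space there are white noises $\mathbb W_n$ such that the vector $Z=(\mathbb W_n(\psi_j))_{j\le p}\sim\mathcal N(0,R)$ has the following properties.*

*(i) We have*

$$
\max_{j\le p}|T_j-Z_j|=O_{\mathbb P}(\Delta_n),\qquad\Delta_n=\varrho_n+(\omega_n+h^\beta)\sqrt L .
$$

*(ii) If moreover $\inf_{[0,1]}K>0$, then*

$$
\max_{j\le p}\Big|\frac{\hat r(x_j)-r(x_j)}{\hat s(x_j)}-Z_j\Big|=O_{\mathbb P}\Big(\Delta_n+\max_jh_j^\beta\sqrt{N_j}\Big).
$$

**Corollary 1.** *Assume (A1)–(A4), with (A2) exact, and (2.2). If the balls are disjoint, $N/\log^4n\to\infty$ and $h^\beta=O(N^{-1/2})$, then there are independent standard normal variables $Z_j$ with*

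$$
\max_{j\le p}|T_j-Z_j|=O_{\mathbb P}\big(N^{-1/2}\log^2n\big).
$$

**Remark 1.** Take $p=1$, a small ball $S$ around $x$, and the hypotheses of [19], read with the filtration above and with $W_2(x)>0$. Let $H$ be the constants, and let $f_i$ be the ratio of their conditional and marginal small ball coefficients at $x$. Their Lemma 1 and Scheffé's lemma give $\gamma_n\to0$. With $b=C\nu^{1/4}$, the condition $\varrho_n\to0$ then reduces to $n\mu(B(x,h))\to\infty$. We thus recover their asymptotic normality in studentized form, under the fourth moment condition which they also use for studentization.

**Remark 2.** The coupling controls much more than the maximal deviation. If $\epsilon_n/\Delta_n\to\infty$, then

$$
\mathbb P(T\in A)\le\mathbb P(Z\in A+[-\epsilon_n,\epsilon_n]^p)+o(1)
$$

uniformly over all Borel sets $A\subset\mathbb R^p$. By the Gaussian boundary estimates in [8,3], $\mathbb P(T\in A)-\mathbb P(Z\in A)\to0$ uniformly over rectangles if $\Delta_n\sqrt L\to0$. For disjoint balls, it does so uniformly over convex sets if $\Delta_np^{3/4}\to0$.

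For a common bandwidth $h$, define $N_x$ and $\psi_x$ as above with $x$ in place of $x_j$.

**Theorem 2.** *Assume (A1)–(A4), with (A2) exact, and (2.2). Let $K$ be Lipschitz on $[0,\infty)$ with $K(0)>0$. Let $S_0\subset S$ and $q,u_0>0$ be such that $B(x,u_0)\subset S$ and $cu^q\le\mu(B(x,u))\le Cu^q$ for $x\in S_0$ and $u\le u_0$. If $h\to0$ and $nh^q\ge n^c$, then there are white noises $\mathbb W_n$ with*

$$
\sup_{x\in S_0}|T(x,h)-\mathbb W_n(\psi_x)|=O_{\mathbb P}\left(\Big(\frac{\log^{q+4}n}{nh^q}\Big)^{1/(2q+6)}+(\omega(2h)+h^\beta)\sqrt{\log n}\right).
$$

### 2.3. Sharpness

In both statements below, $K=\mathbb 1_{[0,1]}$ and the $Y_i$ are independent symmetric signs, so that $r=0$ and $b=1$.

**Proposition 1.** *Let the $X_i$ be independent, uniform on $[0,1]$ and independent of the $Y_i$. Take $p=\lfloor\sqrt n\rfloor$ disjoint intervals of length $1/(2p)$. For every coupling of the data with $Z\sim\mathcal N(0,I_p)$,*

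$$
\mathbb P\big(\max_j|T_j-Z_j|\ge N^{-1/2}/5\big)\to1 .
$$

**Proposition 2.** *Let $\mathcal E=S=[0,1]^q$ and $0<s<q/2$. There is a stationary ergodic process satisfying (A3), with uniform marginal $\mu$, whose conditional densities $f_i$ lie between $1/2$ and $3/2$, are equicontinuous and are bounded in $H^s$, and which has the following property. Along a sequence of sample sizes there are families of disjoint balls with*

$$
\sqrt p\,(\varrho_n+h^q\sqrt L)\to0\qquad\text{and}\qquad p^{-1/2}\sum_{j\le p}T_j\to-\infty\ \text{in probability}.
$$

Here (A4) holds with $\beta=q$, so the conclusion of Theorem 1 would make the last statistic asymptotically standard normal. The embedding required in (A2) therefore cannot be dropped.

**Remark 3.** The speed of the ergodic theorem affects the probability of the event on which our coupling fails, but not the size of the error elsewhere. We therefore claim no rate in Kolmogorov distance. We do not claim that the rate of Theorem 2 is optimal, and the case $s=q/2$ is left open.

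## 3. Proofs

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms. For a matrix $A$, let $\|A\|_*$ be the largest Euclidean norm of a row. If $A\succeq0$, then $\|A\|_*^2\le\|A\|_{\rm op}\max_jA_{jj}$. Set $\psi=(\psi_j)_j$ and

$$
\xi_i=\Big(\frac{K_j(X_i)\varepsilon_i}{\sqrt{N_j}}\Big)_{j\le p},\quad M=\sum_{i=1}^n\xi_i,\quad\tau_i=\frac1n\sum_{l=1}^if_l,\quad V_j=\int\psi_j^2\tau_n\,d\mu,
$$

$$
\Sigma_i=\mathbb E(\xi_i\xi_i^\top\mid\mathcal F_{i-1})=\frac1n\Big\{\int\psi\psi^\top f_i\,d\mu+g_i(\psi\psi^\top)\Big\},\qquad F_i=n\max_j\Sigma_{i,jj}.
$$

We may assume that $\varrho_n\le1$ and that $N$ is large. The definitions and the ergodic theorem give

$$
N\le C\nu\le Cn,\quad pN\le CDn,\quad\mathbb EF_i\le C,\quad\max_j|V_j-1|\le\|\tau_n-\mathbf 1\|=o_{\mathbb P}(1).\tag{3.1}
$$

We use Freedman's inequality [14] in the following form. Suppose that $P$ martingales starting from zero have increments bounded by $B$, and that the largest of their predictable variations is $O_{\mathbb P}(\sigma^2)$. Then their largest absolute terminal value is

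$$
O_{\mathbb P}\big(\sigma\sqrt{\log2P}+B\log2P\big).\tag{3.2}
$$

The first lemma says that an Ornstein–Uhlenbeck chain stays close to equilibrium when its time steps undergo predictable, square summable perturbations. Vector operations in its statement are coordinatewise.

**Lemma 1.** *Let $\chi_1,\dots,\chi_J$ lie in the unit ball of a separable Hilbert space, and let $t_k>0$ be constants. Let $v_k$ be random elements of that space with $\|v_k\|\le1/2$, and put $\pi_{k,a}=t_k(1+\langle v_k,\chi_a\rangle)$. Let $U_0$ and the $\Gamma_k$ have law $\mathsf g=\mathcal N(0,I_J)$, and suppose that*

$$
U_k=e^{-\pi_k}U_{k-1}+(1-e^{-2\pi_k})^{1/2}\Gamma_k,
$$

*with $\Gamma_k$ independent of $(U_0,\dots,U_{k-1},v_1,\dots,v_k)$. Then*

$$
\sup_A|\mathbb P(U_k\in A)-\mathsf g(A)|\le2\Big(\sum_{l\le k}\mathbb E\|v_l\|^2\Big)^{1/2}.
$$

**Proof of Lemma 1.** The transition operator $P_\pi$ multiplies the orthonormal Hermite polynomial $\mathsf h_\alpha$ by $e^{-\alpha\cdot\pi}$. Write $P_t$ when all coordinates of $\pi$ equal $t$, and $\|\cdot\|_2$ for the norm of $L^2(\mathsf g)$. Put $\chi_\alpha=\sum_a\alpha_a\chi_a$, so that $\|\chi_\alpha\|\le|\alpha|_1$. For a polynomial $\varphi=\sum c_\alpha\mathsf h_\alpha$ and $\pi_a=t(1+\langle v,\chi_a\rangle)$, expanding the exponential gives

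$$
P_\pi\varphi-P_t\varphi=\sum_{m\ge1}\langle v^{\otimes m},\Phi_m\rangle,\qquad
\Phi_m=\frac{(-t)^m}{m!}\sum_\alpha c_\alpha e^{-t|\alpha|_1}\mathsf h_\alpha\,\chi_\alpha^{\otimes m}.
$$

Let $\Phi=(\sum_m\|\Phi_m\|^2)^{1/2}$, a function on $\mathbb R^J$ that does not depend on $v$. For $\|v\|\le1/2$ we obtain

$$
|P_\pi\varphi-P_t\varphi|\le\sqrt2\,\|v\|\,\Phi,\qquad\|\Phi\|_2^2+\|P_t\varphi\|_2^2\le\|\varphi\|_2^2.\tag{3.3}
$$

The first bound is the Cauchy–Schwarz inequality. The second follows from orthogonality and $\sum_{m\ge1}(u^m/m!)^2\le e^{2u}-1$ for $u\ge0$.

We now construct weights $w_k\in[0,1]$, functions of $U_0,\dots,U_k$, such that $A\mapsto\mathbb E(w_k\mathbb 1_A(U_k))$ has a $\mathsf g$-density $\rho_k\le2$. Start with $w_0=1$. Given $w_{k-1}$, apply (3.3) with $t=t_k$ to get

$$
\begin{aligned}
\Big|\mathbb E\,w_{k-1}\varphi(U_k)-\int\varphi\,d\mathsf g\Big|
&\le\|\rho_{k-1}-1\|_2\|P_t\varphi\|_2+2(\mathbb E\|v_k\|^2)^{1/2}\|\Phi\|_2\\
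&\le\big(\|\rho_{k-1}-1\|_2^2+4\mathbb E\|v_k\|^2\big)^{1/2}\|\varphi\|_2 .
\end{aligned}
$$

Hence $\varphi\mapsto\mathbb E\,w_{k-1}\varphi(U_k)$ is represented on polynomials by some $\rho\in L^2(\mathsf g)$ with

$$
\|\rho-1\|_2^2\le\|\rho_{k-1}-1\|_2^2+4\mathbb E\|v_k\|^2 .
$$

The measures $\rho\,d\mathsf g$ and $A\mapsto\mathbb E(w_{k-1}\mathbb 1_A(U_k))$ have the same moments and finite exponential moments, so they coincide. Set $w_k=w_{k-1}\min\{1,2/\rho(U_k)\}$. Then $\rho_k=\min(\rho,2)$ and $|\rho_k-1|\le|\rho-1|$.

By induction, $\|\rho_k-1\|_2^2\le4\sum_{l\le k}\mathbb E\|v_l\|^2$. Finally, $\mathbb P(U_k\in A)\ge\int_A\rho_k\,d\mathsf g\ge\mathsf g(A)-\|\rho_k-1\|_2$. Apply this also to the complement of $A$. $\square$

Let $\mathcal W$ denote the Wasserstein distance of order one for $|\cdot|_\infty$ on $\mathbb R^p$.

**Lemma 2.** *Let $\xi$ be centered with covariance $\Sigma$ and $|\xi|\le\delta/\sqrt L$. Let $\eta\sim\mathcal N(0,\Sigma^0)$, and let $\zeta\sim\mathcal N(0,I_p)$ be independent of both. Then*

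$$
\mathcal W(\xi+\delta\zeta,\eta+\delta\zeta)\le C\Big\{\frac{\sqrt L}{\delta}\|\Sigma-\Sigma^0\|_*+\frac L{\delta^2}\big(\|\Sigma\|_{\rm op}\max_j\mathbb E\xi_j^2|\xi|^2\big)^{1/2}+\frac{L^{3/2}\sqrt p}{\delta^3}\|\Sigma^0\|_*^2\Big\}.
$$

**Proof of Lemma 2.** By duality it suffices to bound $\mathbb EG(\xi)-\mathbb EG(\eta)$, where $G(z)=\mathbb E\varphi(z+\delta\zeta)$ and $\varphi$ is Lipschitz with $\sum_j|\partial_j\varphi|\le1$. Let $A$ be a tensor of order $m+1$ with slices $A_j$, and let $\mathrm{He}_m$ be the Hermite tensor. Gaussian integration by parts gives

$$
\langle A,\nabla^{m+1}G(z)\rangle=\delta^{-m}\,\mathbb E\sum_j\partial_j\varphi(z+\delta\zeta)\langle A_j,\mathrm{He}_m(\zeta)\rangle .
$$

By hypercontractivity [15, Chapter 5], the norm of order $L$ of $\langle A_j,\mathrm{He}_m(\zeta)\rangle$ is at most $L^{m/2}\sqrt{m!}\,\|A_j\|_{\rm HS}$. Since $p^{1/L}\le e$,

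$$
|\langle A,\nabla^{m+1}G(z)\rangle|\le e\sqrt{m!}\,(\sqrt L/\delta)^m\max_j\|A_j\|_{\rm HS}.\tag{3.4}
$$

In particular, the Taylor series of $G$ converges uniformly on bounded sets. If $\xi^*$ is an independent copy of $\xi$ and $m\ge2$, then

$$
\|\mathbb E\xi_j\xi^{\otimes m}\|_{\rm HS}^2=\mathbb E\,\xi_j\xi_j^*(\xi\cdot\xi^*)^m\le\mathbb E\,\xi_j^2|\xi\cdot\xi^*|^m\le(\delta^2/L)^{m-2}\|\Sigma\|_{\rm op}\mathbb E\xi_j^2|\xi|^2 .
$$

Summing the series, we find that $\mathbb EG(\xi)-G(0)-\frac12\langle\Sigma,\nabla^2G(0)\rangle$ is bounded by the second term of the statement.

The function $t\mapsto\mathbb EG(\sqrt t\eta)$ has derivative $\frac12\langle\Sigma^0,\nabla^2G(0)\rangle$ at zero. Its second derivative is $\frac14\mathbb E\langle\Sigma^0\otimes\Sigma^0,\nabla^4G(\sqrt t\eta)\rangle$, which is bounded by the third term, by (3.4) with $m=3$. The two quadratic terms differ by at most the first term, by (3.4) with $m=1$. $\square$

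We next split the sample into stages. Let $m_1$ be the power of two in $(n/4,n/2]$. For $k\ge0$ put $m_k=2^{1-k}m_1$ and $s_k=m_k/n$. Let $\kappa$ be the last index with $s_\kappa\ge(\log N)/N$. Then

$$
m_\kappa\to\infty,\qquad\kappa\le C\log N,\qquad\sqrt{s_\kappa L}\le C\varrho_n.\tag{3.5}
$$

Put $n_0=0$ and $n_k=n-m_k$ for $k\ge1$. For $0\le k<\kappa$, stage $k$ consists of the indices $n_k<i\le n_{k+1}$. It has at most $2ns_k$ elements.

**Lemma 3.** *There are random elements $\theta_0=\mathbf 1,\theta_1,\dots,\theta_{\kappa-1}$ of $H$, with $\theta_k$ a function of $f_1,\dots,f_{n_k}$, such that $\|\theta_k-\mathbf 1\|\le1/2$, $\|\theta_k-\theta_{k-1}\|\le s_k/16$ and*

$$
\sum_{k\ge1}s_k^{-2}\,\mathbb E\|\theta_k-\theta_{k-1}\|^2\to0.\tag{3.6}
$$

*With probability tending to one, the functions $\Theta_k=e^{-s_k/4}\theta_k$ satisfy, for all $k<\kappa$,*

$$
\Theta_k-\tau_{n_{k+1}}\ge s_k/8\ \text{ on }S,\qquad\|\Theta_k-\tau_{n_{k+1}}\|+\|\Theta_k-\tau_n\|\le Cs_k.\tag{3.7}
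$$

**Proof of Lemma 3.** Let $A_m=m^{-1}\sum_{n-m<i\le n}f_i$. The law of the sequence $(A_m)_m$ does not depend on $n$. The mean and pointwise ergodic theorems in $H$ [18] give $\mathbb E\|A_m-\mathbf 1\|^2\to0$ as $m\to\infty$, and $\sup_{m\ge m_\kappa}\|A_m-\mathbf 1\|=o_{\mathbb P}(1)$. By stationarity and the parallelogram identity,

$$
\mathbb E\|A_{2m}-A_m\|^2=\mathbb E\|A_m-\mathbf 1\|^2-\mathbb E\|A_{2m}-\mathbf 1\|^2.\tag{3.8}
$$

Predict $\tau_n$ by $\theta_0^*=\mathbf 1$ and $\theta_k^*=2\tau_{n-m_k}-\tau_{n-2m_k}$, and put $d_k=\|\theta_k^*-\tau_n\|/s_k$. Then $d_0\le2\|A_n-\mathbf 1\|$ and $d_k=2\|A_{2m_k}-A_{m_k}\|$ for $k\ge1$. Since (3.8) telescopes, $\sum_{k<\kappa}\mathbb Ed_k^2\to0$. Also $\|\theta_k^*-\theta_{k-1}^*\|\le s_k(d_k+2d_{k-1})$.

Let $\theta_k=\theta_k^*$ until one of the two required norm bounds first fails, and let $\theta_k=\theta_{k-1}$ from that index on. Then (3.6) holds, and $\theta_k=\theta_k^*$ for all $k$ with probability tending to one. On that event, uniformly in $k$,

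$$
\theta_k=\tau_n+o_{\mathbb P}(s_k),\qquad\tau_{n_{k+1}}=\tau_n-\tfrac12s_kA_{m_{k+1}},\qquad\Theta_k\ge(1-s_k/4)\theta_k .
$$

Thus $\Theta_k-\tau_{n_{k+1}}\ge s_k(1/4-o_{\mathbb P}(1))$, and the norm bounds in (3.7) follow too. $\square$

**Lemma 4.** *Under the hypotheses of Theorem 1, there are white noises $\mathbb W_n$ such that*

$$
\max_j|M_j-\sqrt{V_j}\,\mathbb W_n(\psi_j)|=O_{\mathbb P}(\varrho_n+\omega_n\sqrt L).
$$

**Proof of Lemma 4.** *Step 1: discretization.* We choose orthonormal $\mathsf e_1,\dots,\mathsf e_J\in L^2(\mu)$ with disjoint supports and vectors $u_a\in\mathbb R^p$, and put

$$
\tilde\psi=\sum_au_a\mathsf e_a,\qquad\Sigma[v]=\int\tilde\psi\tilde\psi^\top v\,d\mu=\sum_a\langle v,\chi_a\rangle u_au_a^\top .
$$

Here $\chi_a\in H$ represents $v\mapsto\int\mathsf e_a^2v\,d\mu$, so that $\|\chi_a\|\le1$ and $\langle\mathbf 1,\chi_a\rangle=1$.

For disjoint balls, take $\mathsf e_a=\psi_a$ and $\tilde\psi=\psi$. Otherwise, take the normalized indicators of the non-null cells of a finite partition of $\bigcup B_j$ refining the balls, and let $\tilde\psi$ be the cell average of $\psi$. Choose the partition so fine that $|\psi-\tilde\psi|\le1/(np)$ almost everywhere and $\Sigma[\mathbf 1]\succeq\lambda I/2$. No estimate below depends on $J$.

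Let $\chi_j^\circ$ represent $v\mapsto\int\psi_j^2v\,d\mu$. In both cases each $u_a$ has at most $D$ nonzero coordinates, $\sum_au_{aj}^2\le2$, and

$$
\|\chi_a-\chi_j^\circ\|\le\omega_n\quad\text{whenever }u_{aj}\ne0.\tag{3.9}
$$

*Step 2: the cost of one increment.* Put $\varepsilon_i'=\varepsilon_i\mathbb 1\{|\varepsilon_i|\le b\}-\mathbb E(\varepsilon_i\mathbb 1\{|\varepsilon_i|\le b\}\mid\mathcal G_{i-1})$. Define $\xi_i'$ and $\Sigma_i'$ with $\varepsilon_i'$ in place of $\varepsilon_i$, and put $\Sigma_i^0=\Sigma[f_i/n]$. By (2.1),

$$
\mathbb E\sum_i|\xi_i-\xi_i'|_\infty\le2b/\sqrt N,\qquad0\preceq\Sigma_i-\Sigma_i'\preceq C(b^2/\nu)\Sigma_i.\tag{3.10}
$$

A vector $z$ with at most $D$ nonzero coordinates satisfies $zz^\top\preceq D\,\mathrm{diag}(z_j^2)$. Together with (A3), this gives

$$
\|\Sigma_i'\|_{\rm op}\le\|\Sigma_i\|_{\rm op}\le\frac{DF_i}n,\quad
\mathbb E(\xi_{ij}'^2|\xi_i'|^2\mid\mathcal F_{i-1})\le\frac{CDF_i}{nN},\quad
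\|\Sigma_i^0\|_*\le\frac{2\sqrt D\|f_i\|}n,
$$

$$
\mathbb E\|\Sigma_i'-\Sigma_i^0\|_*\le\frac Cn\Big(\gamma_n+\frac1n+\frac{\sqrt Db^2}\nu\Big)\le\frac{C\varrho_n^2}{nL}.
$$

Set $\delta=2\varrho_n/\sqrt L$ and $\delta_k^2=\delta^2+\lambda s_k/16$. Then $|\xi_i'|\le2b\sqrt{D/N}\le\delta_k/\sqrt L$. For $i$ in stage $k$, let $\mathcal W_i$ be the distance in Lemma 2, taken conditionally on $\mathcal F_{i-1}$ with $\xi_i'$, $\Sigma_i^0$ and $\delta_k$. We obtain

$$
\mathbb E\mathcal W_i\le\frac Cn\Big(\varrho_n+\frac{DL}{\delta_k^2\sqrt N}\Big).
$$

The third term of Lemma 2 has been absorbed in the second, using $pN\le CDn$ and $\sqrt{DL/n}\le C\delta$. Summing over the stages gives

$$
\sum_{i\le n_\kappa}\mathbb E\mathcal W_i\le C\varrho_n+\frac{CDL}{\sqrt N}\min\Big\{\frac1{\delta^2},\frac{\log N}\lambda\Big\}\le C\varrho_n.\tag{3.11}
$$

*Step 3: linearization.* Let $\Psi(z)=\sum_{m\ge1}c_mz^m$ with $|c_m|\le1/m$. For $\|v\|\le1/2$ and $\|\chi\|\le1$, define elements of $\bigoplus_{m\ge1}H^{\otimes m}$ by

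$$
\Lambda_\Psi(v)=(2^{m/2}c_mv^{\otimes m})_m,\qquad\iota(\chi)=(2^{-m/2}\chi^{\otimes m})_m .
$$

Then $\Psi(\langle v,\chi\rangle)=\langle\Lambda_\Psi(v),\iota(\chi)\rangle$ and $\|\iota(\chi)\|\le1$. On a ball of radius $u$ the map $v\mapsto v^{\otimes m}$ is $mu^{m-1}$-Lipschitz. Hence $\Lambda_\Psi$ is $2$-Lipschitz and $\iota$ is $\sqrt6$-Lipschitz.

Write $\Theta_{k,a}=\langle\Theta_k,\chi_a\rangle$. With $\Psi(z)=\log(1+z)$, we get for $k\ge1$

$$
\pi_{k,a}:=\frac12\log\frac{\Theta_{k,a}}{\Theta_{k-1,a}}=\frac{s_k}8\big(1+\langle v_k,\iota(\chi_a)\rangle\big),\tag{3.12}
$$

where $v_k=4s_k^{-1}\{\Lambda_\Psi(\theta_k-\mathbf 1)-\Lambda_\Psi(\theta_{k-1}-\mathbf 1)\}$. By Lemma 3, $\|v_k\|\le1/2$ and $\sum_k\mathbb E\|v_k\|^2\to0$. In particular $\Theta_{k,a}$ increases with $k$. Put $\Theta_{-1,a}=0$.

*Step 4: the coupling.* Let $O_i$ consist of $\xi_i'$, $f_{i+1}$ and the conditional law of $\xi_{i+1}'$ given $\mathcal F_i$. It takes values in a Polish space. The conditional law of $\xi_i'$ given $O_{<i}=(O_0,\dots,O_{i-1})$ is its conditional law given $\mathcal F_{i-1}$.

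Call an index $i$ of stage $k$ *regular* if all earlier indices are regular and $\langle\Theta_k-\tau_i,\chi_a\rangle\ge s_k/8$ for every $a$. This property is determined by $O_{<i}$. By (3.7), all $i\le n_\kappa$ are regular with probability tending to one.

We generate a copy of $(O_0,\dots,O_n)$ together with a vector $\Xi\in\mathbb R^p$ that is updated along the way. Draw $O_0$ and an independent $\zeta\sim\mathcal N(0,I_p)$, and set $\Xi=\delta\zeta$. At the start of stage $k$, draw $\Gamma_k\sim\mathcal N(0,I_J)$ independently of everything drawn so far, and add to $\Xi$ the vector

$$
\sum_au_a(\Theta_{k,a}-\Theta_{k-1,a})^{1/2}\Gamma_{k,a}.
$$

We maintain the following property: just before a regular index $i$ of stage $k$, the conditional law of $\Xi$ given $O_{<i}$ is

$$
\mathcal N(0,\Sigma_i^0+Q_i),\qquad Q_i=\Sigma[\Theta_k-\tau_i]+\delta^2I\succeq\delta_k^2I .
$$

At such an index, draw a pair $(O_i,\Xi')$ whose components are independent given $O_{<i}$, with $O_i$ following its true conditional law and $\Xi'\sim\mathcal N(0,Q_i)$. Do this so that $\xi_i'+\Xi'$ and $\Xi$ are optimally coupled given $O_{<i}$. This is possible by measurable selection of optimal couplings and the gluing lemma [24, Corollary 5.22 and Chapter 1]. Convolution with a common law does not increase $\mathcal W$, so

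$$
\mathbb E(|\xi_i'+\Xi'-\Xi|_\infty\mid O_{<i})\le\mathcal W_i.\tag{3.13}
$$

Then replace $\Xi$ by $\Xi'$, which preserves the stated property. At all other indices, draw $O_i$ from its true conditional law. The sequence $(O_i)$ has the correct distribution. By the transfer theorem [16, Theorem 6.10], we may realize the construction on an extension of the original space.

Define

$$
U_{k,a}=\Theta_{k,a}^{-1/2}\sum_{l=0}^k(\Theta_{l,a}-\Theta_{l-1,a})^{1/2}\Gamma_{l,a},
$$

and write $U=U_{\kappa-1}$ and $\Theta=\Theta_{\kappa-1}$. When all $i\le n_\kappa$ are regular, the sum of the errors in (3.13) equals

$$
\sum_{i\le n_\kappa}\xi_i'+\Xi_{\rm final}-\delta\zeta-\sum_au_a\sqrt{\Theta_a}\,U_a .
$$

Its maximum norm is $O_{\mathbb P}(\varrho_n)$ by (3.11). By (3.7), $\Xi_{\rm final}$ is conditionally Gaussian with variances at most $\delta^2+O_{\mathbb P}(s_\kappa)$. Hence $|\Xi_{\rm final}|_\infty+|\delta\zeta|_\infty=O_{\mathbb P}(\varrho_n)$. By (3.2), $|\sum_{i>n_\kappa}\xi_i'|_\infty=O_{\mathbb P}(\sqrt{s_\kappa L}+bL/\sqrt N)$. With (3.5) and (3.10), we conclude that

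$$
\Big|M-\sum_au_a\sqrt{\Theta_a}\,U_a\Big|_\infty=O_{\mathbb P}(\varrho_n).\tag{3.14}
$$

*Step 5: conclusion.* By (3.12), the sequence $(U_k)$ satisfies the hypotheses of Lemma 1. There is therefore $U^\circ\sim\mathcal N(0,I_J)$ with $\mathbb P(U\ne U^\circ)\to0$. Choose a white noise with $\mathbb W_n(\mathsf e_a)=U_a^\circ$.

We have $\|\Theta-\mathbf 1\|\le1/2$ with probability tending to one. On that event, Step 3 with $\Psi(z)=\sqrt{1+z}-1$ gives

$$
\Big|\sum_au_{aj}\big(\sqrt{\Theta_a}-\langle\Theta,\chi_j^\circ\rangle^{1/2}\big)U_a^\circ\Big|\le\Big\|\sum_au_{aj}\{\iota(\chi_a)-\iota(\chi_j^\circ)\}U_a^\circ\Big\| .
$$

The right side is the norm of a centered Gaussian vector, with second moment at most $12\omega_n^2$ by (3.9). By Gaussian concentration, its maximum over $j$ is $O_{\mathbb P}(\omega_n\sqrt L)$. Finally, $\max_j|\langle\Theta,\chi_j^\circ\rangle-V_j|=O_{\mathbb P}(s_\kappa)$ by (3.7), and $\mathbb E|\mathbb W_n(\tilde\psi)-\mathbb W_n(\psi)|\le1/n$. Substituting in (3.14) proves the lemma. $\square$

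**Lemma 5.** *Under the hypotheses of Theorem 1,*

$$
\max_j\Big|\sum_i\xi_{ij}^2-V_j\Big|+\max_j\Big|\frac1n\sum_i\psi_j^2(X_i)-V_j\Big|=O_{\mathbb P}(\varrho_n/\sqrt L).
$$

**Proof of Lemma 5.** Fix $t\ge1$. By (2.1), with probability at least $1-t^{-2}$ we have $|\varepsilon_i|\le tb$ whenever $i\le n$ and $X_i\in\bigcup B_j$.

The variables $\xi_{ij}^2\mathbb 1\{|\varepsilon_i|\le tb\}$ are bounded by $t^2b^2/N$. Their conditional second moments are at most $CF_i/(nN)$. Their conditional means differ from $\Sigma_{i,jj}$ by at most $Cb^2F_i/(n\nu)$. Moreover, $\max_j|\sum_i\Sigma_{i,jj}-V_j|=O_{\mathbb P}(\gamma_n)$. Since $t$ is arbitrary, (3.2) bounds the first maximum by

$$
O_{\mathbb P}\big(\sqrt{L/N}+b^2L/N+\gamma_n\big)=O_{\mathbb P}(\varrho_n/\sqrt L).
$$

The second maximum is handled in the same way, without truncation. $\square$

**Proof of Theorem 1.** We have $T_j=M_j/\hat\sigma_j$, where $\hat\sigma_j^2=N_j^{-1}\sum_iK_j^2(X_i)(Y_i-\hat r(x_j))^2$. By Lemma 5 and (3.1), with probability tending to one,

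$$
cN_j\le\sum_iK_j^2(X_i)\le CN_j\quad\text{for all }j.\tag{3.15}
$$

Lemma 4 and $\omega_n\le2$ give $|M|_\infty=O_{\mathbb P}(\sqrt L)$. Since $K_j\ge K_j^2$, it follows that $\max_j|\hat r(x_j)-\bar r(x_j)|=O_{\mathbb P}(\sqrt{L/N})$. By (A4) and the triangle inequality in $\mathbb R^n$,

$$
\max_j\Big|\hat\sigma_j-\Big(\sum_i\xi_{ij}^2\Big)^{1/2}\Big|=O_{\mathbb P}\big(h^\beta+\sqrt{L/N}\big).\tag{3.16}
$$

Thus $\max_j|\hat\sigma_j-\sqrt{V_j}|=O_{\mathbb P}(h^\beta+\varrho_n/\sqrt L)$. Part (i) now follows from Lemma 4, (3.1) and $|Z|_\infty=O_{\mathbb P}(\sqrt L)$.

In part (ii) we have $K_j\le CK_j^2$, so (3.15) gives $1/\hat s(x_j)\le C\sqrt{N_j}$ for all $j$ with probability tending to one. It remains to note that $|\bar r(x_j)-r(x_j)|\le Ch_j^\beta$. $\square$

**Proof of Corollary 1.** Here $D=\lambda=1$, $R=I$ and $\gamma_n=\omega_n=0$. By (3.1) and (2.2), each of $L$, $\log N$ and $b$ is $O(\log n)$. Apply Theorem 1(i). $\square$

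**Proof of Theorem 2.** We have $N_x\asymp nh^q$ uniformly on $S_0$. Put $\rho=(\log n/(nh^q))^{1/(2q+6)}$, and let $(x_j)$ be a maximal subset of $S_0$ with mutual distances exceeding $\rho h$. Comparing measures of balls gives $p\le C(\rho h)^{-q}$ and $D\le C\rho^{-q}$. Hence $\varrho_n=O(\rho\sqrt{\log n})$, and Theorem 1 gives the required bound at the points $x_j$. It remains to control the oscillations between them.

For $x,x'\in S_0$ with $d(x,x')\le h$, the weights $w_x=K_x/\sqrt{N_x}$ satisfy

$$
|w_x-w_{x'}|\le C\,\frac{d(x,x')}{h\sqrt N}\,\mathbb 1_{B(x',2h)}.\tag{3.17}
$$

Write $M(x)=\sum_iw_x(X_i)\varepsilon_i$, and define $\hat\sigma(x)$ as $\hat\sigma_j$. Take a second net of $S_0$, with mesh $h/n^2$ and at most $n^C$ points. Given $x$, let $x'$ be the nearest point of this net, and let $x^*$ be the $x_j$ nearest to $x'$.

By (3.17), $\sup_x|M(x)-M(x')|=O_{\mathbb P}(1/n)$. To treat $M(x')-M(x^*)$, truncate the errors as in Step 2 of Lemma 4, with $b=C\log n$ so large that $\sum_i|\varepsilon_i-\varepsilon_i'|\mathbb 1_S(X_i)=O_{\mathbb P}(1)$. The truncated martingales have increments at most $C\rho b/\sqrt N$ and predictable variations at most $C\rho^2\|\tau_n\|$. By (3.2),

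$$
\sup_x|M(x)-M(x^*)|=O_{\mathbb P}(\rho\sqrt{\log n}).
$$

Next apply Lemma 5 to the indicator kernel and the balls $B(x_j,2h)$. With probability tending to one, $\sum_i(1+\varepsilon_i^2)\mathbb 1\{X_i\in B(x_j,2h)\}\le CN$ for all $j$. By (3.17), the Euclidean norms of $(w_x(X_i))_i$ and $(w_x(X_i)\varepsilon_i)_i$ then differ from their values at $x^*$ by at most $C\rho$. Consequently (3.15) and (3.16) hold uniformly on $S_0$, and $\sup_x|\hat\sigma(x)-\hat\sigma(x^*)|=O_{\mathbb P}(\rho+h^\beta)$. This gives

$$
\sup_x|T(x,h)-T(x^*,h)|=O_{\mathbb P}\big((\rho+h^\beta)\sqrt{\log n}\big).
$$

Finally, (3.17) gives $\|\psi_x-\psi_{x'}\|_{L^2(\mu)}\le Cd(x,x')/h$, and $S_0$ is covered by $C(uh)^{-q}$ balls of radius $uh$. By Dudley's entropy bound, a continuous version satisfies $\sup_x|\mathbb W_n(\psi_x)-\mathbb W_n(\psi_{x^*})|=O_{\mathbb P}(\rho\sqrt{\log n})$. $\square$

**Proof of Proposition 1.** Here $N=n/(2p)$. With probability tending to one, each interval contains at most $2N$ observations. The sum of the responses in an interval is an integer, so no $T_j$ then lies in $(0,(2N)^{-1/2})$. Since $p/\sqrt N\to\infty$, some $Z_j$ lies in the middle third of this gap with probability tending to one. Its distance from $T_j$ is at least $(2N)^{-1/2}/3\ge N^{-1/2}/5$. $\square$

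**Proof of Proposition 2.** Use the maximum norm on $[0,1]^q$, and fix a noninteger $s'\in(s,q/2)$. Let $\varphi$ be smooth and supported in $(-3,3)^q$, with $|\varphi|\le1$, $\int\varphi=0$ and $\varphi=1$ on $[-1,1]^q$.

Take disjoint open cubes $I_m\subset[0,1]^q$, $m\ge1$. Place in $I_m$ as many disjoint grid cubes of side $6h_m$ as possible, with centers $x_{mj}$, $j\le p_m$. Put $a_m=2^{-m}h_m^{s'}$. Since $s'<q/2$, we can choose $h_m$ so small that $a_m\sqrt{p_m}\ge m$. The functions

$$
1+\sum_ma_m\sum_j\sigma_{mj}\,\varphi\big((y-x_{mj})/h_m\big),\qquad\sigma_{mj}\in\{-1,0,1\},\tag{3.18}
$$

are probability densities with values in $[1/2,3/2]$. They are bounded in $C^{s'}$, hence in $H^s$, and they give each $I_m$ its Lebesgue measure.

Let $\ell_m$ be distinct primes, to be chosen. For each $m$, cut time into periods of length $\ell_m$, with independent uniform phases. During the first half of a period put $\sigma_{mj}=0$. During the second half, let $\sigma_{mj}$ be the sign of the sum of the responses observed in $B(x_{mj},h_m)$ during the first half. Let $f_i$ be (3.18) with the current signs.

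To generate $X_i$, draw an independent uniform point. If it falls in $I_m$ during a second half for that $m$, redraw it in $I_m$ with density proportional to $f_i$. Then draw the independent sign $Y_i$. Visits to $I_m$ during its first halves are never modified, so the definition is not circular.

The process is a factor of the product of an i.i.d. sequence and an ergodic rotation, and is therefore stationary and ergodic. Let $\mathcal F_i$ be generated by the phases and the draws up to time $i$. Then $f_i$ is the conditional density of $X_i$, (A3) holds, and $\mathbb Ef_i=\mathbf 1$ by symmetry of the signs.

Fix $m$, use the balls $B(x_{mj},h_m)$, and take $n=2\ell_m$. The law of $(T_j)$ does not depend on the other periods. Let $\ell_m\to\infty$ and apply the central limit theorem and the law of large numbers on each half period. The vector $(T_j)$ converges in law to a vector whose coordinates, given a uniform phase $u\in[0,1]$, are independent copies of

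$$
T^\infty=\frac{\sum_{l=0}^2\{G_l+(1+a_m\sigma_l)^{1/2}G_l'\}}{(2+a_m\sum_{l=0}^2t_l\sigma_l)^{1/2}} .
$$

Here $G_l$ and $G_l'$ are the increments of a Brownian motion over $[u,u+2]\cap[l,l+\frac12]$ and $[u,u+2]\cap[l+\frac12,l+1]$. The number $t_l$ is the length of the latter set, and $\sigma_l$ is the sign of the increment over $[l,l+\frac12]$.

Given $u$ and the signs, $G_l'$ is centered and $G_l$ has mean $c_l\sigma_l$ with $c_l\ge0$. The denominator is nondecreasing in each sign, so every $G_l$ contributes a nonpositive amount to the mean of $T^\infty$. For $l=1$ we have $c_1=\pi^{-1/2}$ and $t_1=1/2$, so that contribution is at most $-ca_m$. Thus

$$
\mathbb E(T^\infty\mid u)\le-ca_m,\qquad\mathbb E((T^\infty)^2\mid u)\le2,
$$

with $c$ independent of $m$. By Chebyshev's inequality and the portmanteau theorem, for all sufficiently large $\ell_m$,

$$
\mathbb P\Big(p_m^{-1/2}\sum_jT_j\ge-cm/2\Big)\le C/m^2 .
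$$

Choose $\ell_m$ so large that also $\sqrt{p_m}\,\varrho_n\le1/m$. Since $h_m^q\le1/p_m$ and $p_m\to\infty$, both assertions follow along $n=2\ell_m$. $\square$

## References

[1] F.J. Anscombe, Large-sample theory of sequential estimation, Proc. Cambridge Philos. Soc. 48 (1952) 600–607.

[2] A. Belloni, R.I. Oliveira, A high dimensional central limit theorem for martingales, with applications to context tree models, arXiv:1809.02741.

[3] V. Bentkus, On the dependence of the Berry–Esseen bound on dimension, J. Statist. Plann. Inference 113 (2003) 385–402.

[4] E. Bolthausen, Exact convergence rates in some martingale central limit theorems, Ann. Probab. 10 (1982) 672–688.

[5] T. Bonis, Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem, Probab. Theory Related Fields 178 (2020) 827–860.

[6] M.D. Cattaneo, R.P. Masini, W.G. Underwood, Yurinskii's coupling for martingales, arXiv:2210.00362.

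[7] M.D. Cattaneo, R.P. Masini, W.G. Underwood, Higher-order Yurinskii coupling, arXiv:2611.41795.

[8] V. Chernozhukov, D. Chetverikov, K. Kato, Central limit theorems and bootstrap in high dimensions, Ann. Probab. 45 (2017) 2309–2352.

[9] A. Drucker, High-confidence predictions under adversarial uncertainty, ACM Trans. Comput. Theory 5 (2013).

[10] E.B. Fabes, D.S. Jerison, C.E. Kenig, Necessary and sufficient conditions for absolute continuity of elliptic-harmonic measure, Ann. of Math. 119 (1984) 121–141.

[11] X. Fang, Y. Koike, Z.-Y. Su, Martingale central limit theorems in $p$-Wasserstein distance, arXiv:2609.11557.

[12] F. Ferraty, A. Mas, P. Vieu, Nonparametric regression on functional data: inference and practical aspects, Aust. N. Z. J. Stat. 49 (2007) 267–286.

[13] F. Ferraty, P. Vieu, Nonparametric Functional Data Analysis, Springer, 2006.

[14] D.A. Freedman, On tail probabilities for martingales, Ann. Probab. 3 (1975) 100–118.

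[15] S. Janson, Gaussian Hilbert Spaces, Cambridge University Press, 1997.

[16] O. Kallenberg, Foundations of Modern Probability, 2nd ed., Springer, 2002.

[17] J.T.N. Krebs, The bootstrap in kernel regression for stationary ergodic data when both response and predictor are functions, arXiv:1806.10196.

[18] U. Krengel, Ergodic Theorems, de Gruyter, 1985.

[19] N. Laib, D. Louani, Nonparametric kernel regression estimation for functional stationary ergodic data: Asymptotic properties, J. Multivariate Anal. 101 (2010) 2266–2281.

[20] W. Liu, W.B. Wu, Simultaneous nonparametric inference of time series, Ann. Statist. 38 (2010) 2388–2421.

[21] E. Masry, Nonparametric regression estimation for dependent functional data: asymptotic normality, Stochastic Process. Appl. 115 (2005) 155–177.

[22] M. Schafgans, V. Zinde-Walsh, Multivariate kernel regression in vector and product metric spaces, arXiv:2601.03750.

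[23] Z.-Y. Su, X. Sun, Optimal high-dimensional martingale CLTs over rectangles, arXiv:2611.27929.

[24] C. Villani, Optimal Transport: Old and New, Springer, 2009.

[25] A. Zhai, A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate, Probab. Theory Related Fields 170 (2018) 821–845.

[26] Z. Zhao, W.B. Wu, Confidence bands in nonparametric time series regression, Ann. Statist. 36 (2008) 1854–1878.
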